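\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\secref[1]{\S\ref{#1}}
\newcommand\appref[1]{Appendix~\ref{#1}}
\newcommand{\EV}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MR}{\mathbb R}
\newcommand{\CE}{\mathcal E}
\newcommand{\CN}{\mathcal N}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\CO}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Alignment in Coupled Diffusion Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

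\begin{abstract}
A multimodal diffusion sampler can align its modalities by guidance, which pushes each of them away from its own score, or by coupling, which correlates their noises and adjusts their schedules. We ask how much guidance coupling can replace. We allow all stochastic samplers for two modalities whose noise is isotropic within each modality, including those with state dependent correlations and schedules, and we measure guidance by its Girsanov energy. For data made of $n$ equally likely pairs of points in dimension $d$, alignment with independent noises costs exactly $\log n$. For Gaussian random pairs with normalized, bounded covariance and $d\le n\le e^{o(d)}$, we prove that the best coupling lowers the cost to $(1-\rho)\log(n/d)+o(\log n)$, where $\rho$ is the Procrustes similarity of the modalities. When $n$ is also superpolynomial in $d$, we find the cost of every fixed schedule. A synchronization gap $\Delta$ then gives $(1-\rho/\cosh\Delta+o(1))\log n$, and the best unguided sampler aligns with probability $n^{-(1-\rho)/2+o(1)}$. We also find the cost for exponentially many random pairs at a fixed angle, and a lower bound for arbitrary point sets in terms of shared nearest neighbors. A single binary attribute behaves differently. If it is equally likely in both modalities and the data are bounded up to Gaussian noise, an adaptive schedule aligns it perfectly with no guidance.
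\end{abstract}

\section{Introduction}

Diffusion models \cite{sohl,ho,song} are now the standard way to generate images, audio and video, and statistical physics gives a detailed picture of how they do it. Biroli et al.\ \cite{biroli} showed that the reverse process makes its decisions at well defined times: it selects a class at the speciation time and, under the exact empirical score, a training point at the collapse time. When two modalities are generated together, each makes such decisions, and the decisions have to agree.

Albrychiewicz, Franco Valiente and Chen \cite{afc} carried this picture over to coupled Ornstein--Uhlenbeck (OU) processes. They found that different modes decide at different times and called the delay a \emph{synchronization gap} (see also \cite{afcz}). They made two suggestions: that the gap is responsible for misaligned outputs, and that well designed coupling schedules could take the place of guidance. Neither can be decided by looking at a model with the exact joint score, because such a model returns the data distribution whatever the coupling. One has to ask how much of the alignment is produced by the coupling, and how much by the cross modal part of the drift.

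Both mechanisms are in use. Pretrained unimodal models are joined by a guidance term in \cite{hayakawa}, and local models are joined by correlating their noise in \cite{zhang}. Separate schedules for different subspaces or representations are learned in \cite{liu,qian}. In probability, correlating the noises of two diffusions is the subject of adapted transport \cite{bt}, and it has been applied to stochastic localization in \cite{emz,axy}. We know of no earlier result on the exchange rate between the two mechanisms.

In \secref{sec:theory}, we define a class of samplers that contains the coupled OU models of \cite{afc}, with constant or time dependent relaxation matrix. It also allows the schedules and the noise correlation to depend on the whole past. Coupling is free, and guidance is charged its Girsanov energy. The \emph{price of alignment} is the least energy needed to generate the paired data exactly. For $n$ equally likely pairs of points and independent noises, it is $\log n$.

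In \secref{sec:two}, we show that both suggestions of \cite{afc} are correct for two classes. Without guidance, the alignment under a fixed schedule is at most the overlap of the two cloning curves, so a complete gap leaves the labels uncorrelated. An explicit feedback schedule removes this limit.

In \secref{sec:bottleneck}, we find a second obstruction, which no schedule removes. Before the samplers can agree on one class, they must agree on a short list of candidates. This gives a lower bound on the price, for arbitrary point sets, in terms of the number of nearest neighbors that the modalities share.

In \secref{sec:sub}, we prove our main result, Theorem~\ref{thm:main}. For Gaussian random pairs with normalized, bounded covariance and $d\le n\le e^{o(d)}$, the price is
\begin{equation}
(1-\rho)\log(n/d)+o(\log n),
\end{equation}
where $\rho$ is the correlation of the modalities after the best rotation. Thus coupling supplies the first $\log d$ nats of alignment and a fraction $\rho$ of the rest. For superpolynomial $n$ we obtain the price of every fixed schedule. With an alignment angle $\theta$, defined by $\rho=\cos\theta$, and a synchronization gap $\Delta$, it is
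\begin{equation}
\label{eqn:law}
\Big(1-\frac{\cos\theta}{\cosh\Delta}+o(1)\Big)\log n .
\end{equation}
In \secref{sec:exp}, we take $n=e^{\alpha d}$ random pairs at a fixed angle, the scaling used in random energy \cite{derrida} calculations of the collapse time. The price then has two branches, and the optimal sampler that we construct shares its noise completely on the first and partially on the second.

In summary, coupling can replace guidance entirely for one binary decision, while for many random classes it replaces a definite fraction, which we compute. Our tools are entropy bounds for drifts \cite{follmer,lehec}, a betting argument in the spirit of Kelly \cite{kelly}, and soft covering \cite{wyner}. The unguided problem resembles the extraction of common random bits from correlated sources \cite{bm}, except that here the correlation is chosen along the way.

\section{Theoretical Framework of Coupled Samplers}
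\label{sec:theory}

Primes mark quantities of the second modality. The data laws $\mu,\mu'$ on $\MR^d$ are each the law of a bounded random vector plus an independent, possibly degenerate, Gaussian vector. This covers empirical distributions and Gaussian mixtures with a common covariance. We use stochastic calculus as in \cite{ry}.

We index the reverse process of one modality by its signal to noise ratio $s$. For a state $U\in\MR^d$ put
\begin{equation}
\Lambda(x)=e^{\ip{x}{U}-s|x|^2/2},\qquad \CZ=\int\Lambda\,d\mu,\qquad \mu_{U,s}(dx)=\frac{\Lambda(x)}{\CZ}\,\mu(dx),
\end{equation}
and let $m(U,s)$ be the mean of $\mu_{U,s}$. The covariance of $\mu_{U,s}$ is uniformly bounded, so $m$ is Lipschitz in $U$. In these variables the reverse SDE with the exact score is the stochastic localization process \cite{eldan,montanari}
\begin{equation}
\label{eqn:uni}
dU=m(U,s)\,ds+dW_s,\qquad U(0)=0 .
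\end{equation}
It has the law of $sX+W_s$ with $X\sim\mu$. Its output is $X=\lim U/s$, and $\mu_{U,s}$ is the conditional law of the output given the past.

\begin{definition}
A \emph{coupled sampler} is a pair of processes on one filtered probability space, started at zero, with
\begin{equation}
\label{eqn:coupled}
dU=\big(m(U,s)+u\big)\,ds+dN,\qquad dU'=\big(m'(U',s')+u'\big)\,ds'+dN' .
\end{equation}
The clocks $s(t),s'(t)$ are adapted and nondecreasing, run from $0$ to $\infty$, and are normalized by $s+s'=t$. The noises $N,N'$ are continuous local martingales with $d\langle N\rangle=I_d\,ds$ and $d\langle N'\rangle=I_d\,ds'$, and with any cross variation. The \emph{guidance} $u,u'$ is progressively measurable, and its \emph{energy} is
\begin{equation}
\CE=\frac12\,\EV\int|u|^2\,ds+\frac12\,\EV\int|u'|^2\,ds' .
\end{equation}
The sampler is \emph{unguided} if $\CE=0$. Its schedule is \emph{fixed} if the clocks are deterministic.
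\end{definition}

By the Kunita--Watanabe inequality,
\begin{equation}
\label{eqn:KW}
d\langle N,N'\rangle=\Gamma\,dt,\qquad \|\Gamma\|_{\rm op}\le\sqrt{\dot s\,\dot s'} .
\end{equation}
Read in its own clock, each noise is a Brownian motion. Hence each modality of an unguided sampler is an exact copy of \eqref{eqn:uni}, and coupling costs nothing in unimodal quality. In general the law of each path has relative entropy at most $\CE$ with respect to \eqref{eqn:uni} \cite{follmer,lehec}. We always assume $\CE<\infty$, so the outputs $X=\lim U/s$ and $Y=\lim U'/s'$ exist.

Coupled OU models are of this form. Let the forward process be $dZ=(M(r)\otimes I_d)Z\,dr+(\Sigma_W(r)\otimes I_d)\,dW$ with $2\times2$ coefficients, and let $\Phi$ be the propagator of $M$. Then $(\Phi^{-1}\otimes I_d)Z$ is the data plus a Gaussian martingale with covariance $S(r)\otimes I_d$, where $S=\int_0^r\Phi^{-1}\Sigma_W\Sigma_W^\intercal(\Phi^{-1})^\intercal$. Suppose that $S_{11}$ and $S_{22}$ increase strictly to infinity. Multiply the two blocks by $s=1/S_{11}$ and $s'=1/S_{22}$ to obtain $U$ and $U'$. In reverse time $U$ has quadratic variation $s^2|dS_{11}|=ds$, so the reverse SDE has the form \eqref{eqn:coupled} with a fixed schedule. The matrices $M$ and $\Sigma_W$ are absorbed into the clocks and into $\Gamma$. Only the departure of the score term from the unimodal scores is charged.

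\paragraph{Paired classes.}
From \secref{sec:bottleneck} on, the data are $n\ge3$ equally likely pairs $z_i=(x_i,y_i)$, with the $x_i$ distinct and the $y_i$ distinct, and $\mu,\mu'$ are the marginals. The pairs can be read as training points under the exact empirical score. They can also be read as class means, since adding an isotropic variance $\sigma^2$ to each class amounts to stopping the same process at $s=1/\sigma^2$. We write
\[
L=\log n,\qquad w_i=\mu_{U,s}(\{x_i\}),\qquad X=x_I,\quad Y=y_{I'},\qquad p=\PP(I=I').
\]
Almost surely $w_I\to1$. We call $p$ the \emph{agreement}. A sampler is \emph{exact} if $p=1$ and $I$ is uniform, and the \emph{price} is the infimum of $\CE$ over exact samplers. Our lower bounds will not require $I$ to be uniform.

We now state four lemmas, whose proofs are in \appref{app:lemmas}. The first converts a change of measure into guidance.

\begin{lemma}
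\label{lem:girsanov}
Let a sampler be unguided under $P$, and let $\KL(Q\|P)<\infty$. Under $Q$ it is a coupled sampler with the same clocks and $\CE\le2\,\KL(Q\|P)$. If $\Gamma=0$, then $\CE\le\KL(Q\|P)$. In particular, conditioning an unguided sampler of agreement $p>0$ on $\{I=I'\}$ gives a sampler of agreement $1$ with $\CE\le2\log(1/p)$.
\end{lemma}

Call a process $V\ge0$ \emph{fair} for the first modality if $V(0)=1$ and $dV=\ip{H}{dU-m\,ds}$ for some $H$. It is the capital of a gambler who bets at the odds quoted by the unimodal model. By It\^o's formula,
\begin{equation}
\label{eqn:ratio}
d\,\frac{\Lambda(x)}{\CZ}=\frac{\Lambda(x)}{\CZ}\,\ip{x-m}{dU-m\,ds}\qquad\text{for every }x\in\MR^d ,
\end{equation}
so $\Lambda(x)/\CZ$ is fair. This includes $1/\CZ$ and $nw_i$. Averages of fair processes are fair. So is the process that follows a fair $V$ up to a stopping time $\tau$ and then \emph{switches to class $i$}, that is, continues as $V(\tau)w_i(t)/w_i(\tau)$, where $i$ is known at time $\tau$.

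\begin{lemma}
\label{lem:fair}
Let $V,V'$ be convergent fair processes for the two modalities. For every $K\ge0$,
\[
K\,\PP\big(V_\infty V'_\infty\ge e^K\big)\le\CE+\log4 .
\]
\end{lemma}

The next lemma is the source of our lower bounds for coupled noises. If only a few classes at a time can be favored by both modalities, then the gamblers can afford to back every class that becomes so favored.

\begin{lemma}
\label{lem:neck}
Let $R,R'$ be positive fair processes, let $\ell_i=\log\big(w_iw_i'/(RR')\big)$, and let $h\ge1-2L$. Call $i$ \emph{active} while $\ell_i>h-1$. Suppose that before a stopping time $\zeta\le\infty$ at most $b\ge1$ classes are active at any time. Suppose also that, for active $i$, the drift and the quadratic variation of $\ell_i$ are both at most $dA$, where $A$ is increasing from $0$ and $\EV A_\zeta\le\bar A$ for some $\bar A\ge1$. Then
\[
\CE\ \ge\ \PP\big(I=I'\text{ and }\ell_I\text{ reaches }h\text{ before }\zeta\big)\,\big(-h-2\log(7b\bar AL)\big)-4 .
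\]
\end{lemma}

The last lemma constructs exact samplers. They imitate a simple reference sampler up to a time $t_1$ and then commit to a class.

\begin{lemma}
\label{lem:build}
Let $\mu_0$ be $\delta_0$ or $\CN(0,I_d)$, and put $\Lambda_i=\Lambda(x_i)/\!\int\Lambda\,d\mu_0$ and $\Lambda_i'=\Lambda'(y_i)/\!\int\Lambda'\,d\mu_0$. Let $P$ be the law, up to time $t_1$, of an unguided sampler for $(\mu_0,\mu_0)$ with a fixed schedule. Let $Q_1,\dots,Q_n$ have finite entropy relative to $P$, and let $Q$ be their average. Then there is an exact sampler for the pairs $z_i$, with the same schedule, such that
\[
\CE\le2L+2\,\KL(Q\|P)-\frac1n\sum_i\EV_{Q_i}\log\big(\Lambda_i\Lambda_i'\big)(t_1).
\]
\end{lemma}

The benchmark for all that follows is the case of independent noises. It is a form of the familiar relation between denoising error and mutual information \cite{gsv}.

\begin{proposition}
\label{prop:base}
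Among samplers with $\Gamma=0$ the price is $\log n$, and it is attained under every fixed schedule.
\end{proposition}

\begin{proof}
Condition two independent unguided samplers on $\{I=I'\}$. This gives the reverse process with the exact joint score, and $\CE\le\log n$ by Lemma~\ref{lem:girsanov}. Conversely, if $\Gamma=0$, then $V=n\sum_iw_iw_i'$ satisfies $dV=\ip H{dU-m\,ds}+\ip{H'}{dU'-m'ds'}$ with $d\langle V\rangle=|H|^2ds+|H'|^2ds'$. So $\log(\varepsilon+V)$ has drift at most $\frac12|u|^2ds+\frac12|u'|^2ds'$. It is bounded, and if $p=1$ it goes from $\log(\varepsilon+1)$ to $\log(\varepsilon+n)$. Let $\varepsilon\to0$.
\end{proof}

\section{The Two Class Case}
\label{sec:two}

Let $f$ be a feature of the first modality with mean $0$ and variance $1$. Its \emph{cloning curve} is
\begin{equation}
\phi(s)=\EV\big[\mu_{U,s}(f)^2\big],
\end{equation}
computed along \eqref{eqn:uni}. It is the correlation of $f$ between two copies of the sampler that split at $s$, and it rises from $0$ to $1$. For a balanced label $f=\pm1$ it is the baseline corrected clone agreement measured in \cite{afc}. Define $f'$ and $\phi'$ in the same way for the second modality.

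\begin{proposition}
\label{prop:overlap}
Every unguided sampler with a fixed schedule satisfies
\begin{equation}
\label{eqn:overlap}
\EV\big[f(X)f'(Y)\big]\le\int_0^\infty\sqrt{\frac{d\phi(s(t))}{dt}\,\frac{d\phi'(s'(t))}{dt}}\;dt .
\end{equation}
For Gaussian data and linear features, equality is attained under every fixed schedule.
\end{proposition}

\begin{proof}
The process $F=\mu_{U,s}(f)$ is a square integrable martingale that converges to $f(X)$. We have $dF=\ip a{dN}$ with $a=\nabla_U\mu_{U,s}(f)$, so $d\phi=\EV|a|^2ds$. By \eqref{eqn:KW},
\[
\EV[f(X)f'(Y)]=\EV\int a^\intercal\Gamma a'\,dt\le\int\sqrt{\EV|a|^2\,\EV|a'|^2\,\dot s\,\dot s'}\;dt .
\]
For Gaussian data and linear features, $a$ and $a'$ are deterministic. Equality then holds for $\Gamma=\sqrt{\dot s\dot s'}\,aa'^\intercal/(|a||a'|)$.
\end{proof}

Suppose that at some time $\phi\ge1-\varepsilon$ while $\phi'\le\varepsilon$. Splitting the integral there and using the Cauchy--Schwarz inequality bounds it by $2\sqrt\varepsilon$. Two balanced labels then disagree with probability at least $\frac12-\sqrt\varepsilon$, however the noises are correlated. In this sense a synchronization gap does force misalignment. However, a schedule that reacts to the state can always close the gap.

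\begin{theorem}
\label{thm:bit}
Let $A,B\subset\MR^d$ be Borel sets. Over unguided samplers,
\[
\sup\PP(X\in A,\ Y\in B)=\min\big(\mu(A),\mu'(B)\big).
\]
If $\mu(A)=\mu'(B)$, some unguided sampler has $\mathbf 1_A(X)=\mathbf 1_B(Y)$ almost surely.
\end{theorem}

The idea comes from the Dambis--Dubins--Schwarz theorem. Both posterior probabilities are time changed Brownian motions, and we choose the clocks and the correlation so that they are the same one.

\begin{proof}
The upper bound is clear, and we may assume $0<\mu(A)\le\mu'(B)<1$. Let $F=\mu_{U,s}(A)$ and $F'=\mu'_{U',s'}(B)$, with gradients $a$ and $a'$ in $U$ and $U'$. For $\varepsilon>0$ put $q=|a|^2+|a'|^2+2\varepsilon$ and use the feedback rule
\begin{equation}
\label{eqn:feedback}
\dot s=\frac{|a'|^2+\varepsilon}{q},\qquad \dot s'=\frac{|a|^2+\varepsilon}{q},\qquad \Gamma=\frac{aa'^\intercal}{q}.
\end{equation}
The joint noise covariance is bounded, smooth and positive definite, so the SDE has a global solution. Moreover,
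\begin{equation}
\label{eqn:lock}
\frac{d\langle F-F'\rangle}{dt}=\frac{\varepsilon(|a|^2+|a'|^2)}{q}\le\varepsilon .
\end{equation}
Use the rule up to a time $t_1$, and equal rates afterwards. By \eqref{eqn:lock}, $\EV(F-F')_+\le\sqrt{\varepsilon t_1}$ at time $t_1$. Evaluating at that time,
\begin{equation}
\label{eqn:lockerr}
\PP(X\in A,Y\notin B)\le\EV\min(F,1-F')\le\EV\min(F,1-F,F',1-F')+\sqrt{\varepsilon t_1}.
\end{equation}
One of the clocks is at least $t_1/2$. In its own clock, each of $F,F'$ has a law independent of $\varepsilon$ and converges to $0$ or $1$. So the last expectation tends to $0$ as $t_1\to\infty$, uniformly in $\varepsilon$. This proves the first claim.

If $\mu(A)=\mu'(B)$, use the rule for all time and let $\varepsilon\to0$. The clocks are $1$-Lipschitz, so the laws of $(s,s',N,N',U,U')$ are tight, with uniformly bounded moments on finite intervals. In any weak limit, \eqref{eqn:coupled} and the martingale properties of $N,N'$ persist, and $F=F'$ by \eqref{eqn:lock}. At least one clock diverges, so $F=F'$ tends to $0$ or $1$. If the other clock stayed bounded, its state would converge and its posterior probability would have a limit in $(0,1)$. Hence both clocks diverge, and the limit is the required sampler.
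\end{proof}

\section{The Nearest Neighbor Bottleneck}
\label{sec:bottleneck}

We now turn to $n$ paired classes with no assumption on their positions. For Euclidean balls $A$ and $B$, let $n_A$ be the number of $x_i$ in $A$ and $n_B$ the number of $y_i$ in $B$. Define
\begin{equation}
\nu(k)=\max\big\{\#\{i:x_i\in A,\ y_i\in B\}\ :\ n_An_B\le k^2\big\}.
\end{equation}
The ratio $\nu(k)/k$ is a best case version of the mutual nearest neighbor score used to compare representations \cite{huh}. Let $\kappa$ be the squared ratio of the largest to the smallest distance between the points of one modality, maximized over the two modalities.

\begin{theorem}
\label{thm:neck}
There is an absolute constant $C$ such that, for all $1\le k\le n$, every coupled sampler satisfies
\[
\CE\ge2p\,\log\frac{k}{C\kappa L^3\,\nu(k)}-4 ,
\]
and every unguided sampler satisfies $p\le C\kappa L^3\,\nu(k)/k$.
\end{theorem}

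Thus a mismatch of neighborhoods at any single scale defeats all schedules and all noise correlations.

\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:girsanov}, after enlarging $C$. For the first we may assume $k\ge3$ and $\CE\le2L$. We apply Lemma~\ref{lem:neck} with $R=R'=1$, $\zeta=\infty$ and $h=\log\eta$, where $\eta=2e/k^2<1$. If $I=I'$ then $\ell_I\to0$, so $\ell_I$ reaches $h$.

We first count the active classes, which satisfy $w_iw_i'>2/k^2$. If $2^{-j-1}<w_i\le2^{-j}$, then $w_i'>2^{j+1}/k^2$. Superlevel sets of $w$ and $w'$ are cut out by balls. The sets $\{w>2^{-j-1}\}$ and $\{w'>2^{j+1}/k^2\}$ have at most $2^{j+1}$ and $k^2/2^{j+1}$ elements, so they share at most $\nu(k)$. There are $O(L)$ relevant values of $j$, and we can take $b=CL\,\nu(k)$.

By \eqref{eqn:ratio}, the drift of $\ell_i$ is at most $\frac12|u|^2ds+\frac12|u'|^2ds'$, and its quadratic variation is at most $2|x_i-m|^2ds+2|y_i-m'|^2ds'$. To bound the latter, let $\delta$ be the smallest distance between the $x_i$, and put $G=\sum_{i\ne j}\sqrt{w_iw_j}\le n$. We have
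\[
\sqrt{\Lambda(x_i)\Lambda(x_j)}=\Lambda\Big(\frac{x_i+x_j}2\Big)\,e^{-s|x_i-x_j|^2/8}.
\]
So by \eqref{eqn:ratio} the bounded process $\log(G+\eta)$ has drift at most $\big(\frac12|u|^2-\frac{\delta^2}8\frac G{G+\eta}\big)ds$. It follows that
\[
\frac{\delta^2}8\,\EV\int\frac G{G+\eta}\,ds\le\log\frac{n+\eta}\eta+\CE\le6L .
\]
An active class has $w_i>\eta/e$, so $G\ge2w_i(1-w_i)\ge(2\eta/e)(1-w_i)$ and hence $1-w_i\le3G/(G+\eta)$. Therefore
\[
|x_i-m|^2\le\kappa\delta^2(1-w_i)\le3\kappa\delta^2\,\frac G{G+\eta}.
\]
The second modality is treated in the same way. Lemma~\ref{lem:neck} now applies with $\bar A=C\kappa L$.
\end{proof}

For random pairs we estimate $\nu(k)$ with the relative deviation inequalities of Vapnik and Chervonenkis \cite[\S5.1]{bbl}. Products of two balls have VC dimension $O(d)$. So if the $z_i$ are independent with law $\pi$, then with probability at least $1-1/n$ every such product $S$ satisfies
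\begin{equation}
\label{eqn:VC}
\#\{i:z_i\in S\}\le2n\pi(S)+CdL,\qquad n\pi(S)\le2\,\#\{i:z_i\in S\}+CdL .
\end{equation}
The same holds for single balls and the marginals $\pi_x,\pi_y$.

\begin{corollary}
\label{cor:hyper}
Let $n\ge d$, and let the $z_i$ be independent with a law $\pi$ whose marginals have no atoms. Suppose that, for some $\rho\in[0,1]$, all balls satisfy $\pi(A\times B)\le(\pi_x(A)\pi_y(B))^{1/(1+\rho)}$. With probability at least $1-1/n$, every coupled sampler satisfies
\[
\CE\ge p\,(1-\rho)\log(n/d)-C\log(2\kappa L).
\]
\end{corollary}

\begin{proof}
Take $k=d\,(n/d)^{(1-\rho)/2}$ and balls with $n_An_B\le k^2$. If $n_A$ or $n_B$ is at most $CdL$, so is the number of shared classes. Otherwise \eqref{eqn:VC} bounds that number by $2n(9k^2/n^2)^{1/(1+\rho)}+CdL\le18d+CdL$. Hence $\nu(k)=O(dL)$, and Theorem~\ref{thm:neck} applies.
\end{proof}

\section{The Subexponential Regime}
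\label{sec:sub}

Let the pairs $z_i$ be independent with law $\CN(0,\Sigma)$ on $\MR^{2d}$. We normalize $\tr\Sigma_{xx}=\tr\Sigma_{yy}=d$ and assume that $\|\Sigma\|_{\rm op}$ stays bounded as $d\to\infty$. The \emph{Procrustes similarity} of the modalities is
\begin{equation}
\rho=\max_{\Omega\in O(d)}\frac{\EV\ip{y_1}{\Omega x_1}}d=\frac{\|\Sigma_{xy}\|_*}d\in[0,1],
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. Let $\Omega_0$ attain the maximum. The natural unit for the clocks is $2L/d$, the signal to noise ratio at which one modality has received $L$ nats. In this unit we define the total progress and the overlap of a schedule,
\begin{equation}
T(t)=\frac d{2L}\,(s+s'),\qquad \CO(t)=\frac d{2L}\int_0^t\sqrt{\dot s\,\dot s'}\ \le\ \frac{T(t)}2 .
\end{equation}

\begin{theorem}
\label{thm:main}
Let $d\to\infty$ with $n\ge d$ and $L=o(d)$. With probability tending to one over the pairs, the following hold, with error terms uniform in the sampler and the schedule.
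\begin{enumerate}
\item[(a)] Every coupled sampler has $\CE\ge p\,(1-\rho)\log(n/d)-o(L)$. Some exact sampler with $s=s'$ has $\CE\le(1-\rho)\log(n/d)+o(L)$.
\item[(b)] Suppose also that $\log d=o(L)$. For a fixed schedule put
\begin{equation}
\label{eqn:price}
\Pi=\min_{t\ge0}\Big[\,2+T(t)-2\sqrt{T(t)+2\rho\,\CO(t)}\,\Big].
\end{equation}
Every sampler with this schedule has $\CE\ge p\,\Pi L-o(L)$. Some exact sampler with this schedule has $\CE\le\Pi L+o(L)$.
\item[(c)] If $\log d=o(L)$, the supremum of $p$ over unguided samplers is $n^{-(1-\rho)/2+o(1)}$.
\end{enumerate}
\end{theorem}

To see the effect of a synchronization gap, take $s/s'=e^{2\Delta}$. The standard OU process has $s=1/(e^{2r}-1)$ at diffusion time $r$, and the relevant values of $s$ are small. So to leading order the second modality lags by a time $\Delta$. Here $2\CO=T/\cosh\Delta$, the minimum in \eqref{eqn:price} is at $T=1+\rho/\cosh\Delta$, and we obtain \eqref{eqn:law}. A small gap has a quadratic cost. A large gap returns the price to the value $\log n$ of Proposition~\ref{prop:base}, even when the modalities are identical. By (a), adaptive schedules do not lower the price at leading order.

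We use the following standard concentration facts \cite{vershynin}. Since $L=o(d)$, with probability tending to one and uniformly in $i,j$,
\begin{equation}
\label{eqn:gram}
\ip{x_i}{x_j}=d\,\delta_{ij}+o(d),\qquad \ip{y_i}{y_j}=d\,\delta_{ij}+o(d),\qquad \ip{y_i}{\Omega_0x_j}=\rho d\,\delta_{ij}+o(d).
\end{equation}
If $k$ is an integer with $kL=o(d)$, then also
\begin{equation}
\label{eqn:rip}
\Big|\sum_ic_ix_i\Big|^2=(1+o(1))\,d\,|c|^2\quad\text{for all }c\in\MR^n\text{ with at most }k\text{ nonzero entries},
\end{equation}
and likewise for the $y_i$. Both follow from the Hanson--Wright inequality and a union bound, taken in the second case over a net of size $e^{O(kL)}$.

\subsection{The Lower Bounds}

Put $L_0=\log(n/d)$. We first show that, with probability tending to one, every $v\in\MR^{2d}$ with $|v|^2\le d$ satisfies
\begin{equation}
\label{eqn:count}
\#\Big\{i:\ip{z_i}v>\sqrt{2L_0\,v^\intercal\Sigma v}+1\Big\}\le b:=Cd\log d .
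\end{equation}
For fixed $v$, the count without the term $+1$ is binomial with mean at most $ne^{-L_0}=d$. It exceeds $b$ with probability at most $e^{-b}$. Take a union bound over a $1/d$-net of the ball, which has $e^{O(d\log d)}$ points. Since $|z_i|\le2\sqrt d$, moving $v$ to the net changes both sides of the inequality inside the braces by $o(1)$. This proves \eqref{eqn:count}.

Now fix the pairs, a number $\varepsilon\in(0,1)$ and a sampler. We may assume $\CE\le2L$. Let $T_1$ be a large constant, chosen below in terms of $\varepsilon$, and let $t_1=2T_1L/d$, so that $T(t_1)=T_1$ and $t_1\to0$.

\emph{Step 1: the state.} Write $v=(U,U')$. We claim that with probability $1-o(1)$, for all $t\le t_1$,
\begin{equation}
\label{eqn:good}
|v|^2<3T_1L,\qquad v^\intercal\Sigma v<2L\,(T+2\rho\,\CO)+o(L).
\end{equation}
The drifts are negligible. Indeed $|\int m\,ds|\le t_1\sqrt{2d}=o(\sqrt L)$, and $\EV\sup_{t\le t_1}|\int u\,ds|^2\le2t_1\CE=o(L)$. So it suffices to treat $\mathbf N=(N,N')$. By \eqref{eqn:KW} and the duality of the nuclear and operator norms, $\mathbf N^\intercal\Sigma\mathbf N$ has drift at most
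\[
d\,\big(\dot s+\dot s'+2\rho\sqrt{\dot s\dot s'}\big)\,dt ,
\]
whose integral is $2L(T+2\rho\CO)$. Its martingale part has variance $O(\int_0^{t_1}\EV|\mathbf N|^2dt)=O(Lt_1)$. The same computation applies to $|\mathbf N|^2$, whose drift integrates to $2LT$. Doob's inequality gives \eqref{eqn:good}. Let $\zeta$ be the minimum of $t_1$ and the first time at which \eqref{eqn:good} fails.

\emph{Step 2: the bottleneck.} We apply Lemma~\ref{lem:neck} with $R=1/\CZ$ and $R'=1/\CZ'$. This choice cancels the partition functions. By \eqref{eqn:gram}, for $t\le t_1$,
\[
\ell_i=\log\big(\Lambda(x_i)\Lambda'(y_i)\big)-2L=\ip{z_i}v-TL-2L+o(L).
\]
Let $\Theta=(1+\rho)L_0$ in case (a), and $\Theta=(2-\Pi)L$ in case (b). In both cases $0\le\Theta\le2L$ and
\[
2\sqrt{L_0L\,(T+2\rho\,\CO)}-TL\le\Theta\qquad\text{at all times}.
\]
In case (a) this follows from $\CO\le T/2$, which holds for adaptive schedules too. Put $h=\Theta+\varepsilon L-2L$. By \eqref{eqn:count} and \eqref{eqn:good}, at most $b$ classes are active at any time before $\zeta$. The drift and quadratic variation of every $\ell_i$ are at most $Cd\,dt+|u|^2ds+|u'|^2ds'$, so we can take $\bar A=CT_1L$. Let $\mathcal A$ be the event in Lemma~\ref{lem:neck}. Since $\log(7b\bar AL)=\log d+o(L)$,
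\begin{equation}
\label{eqn:lower}
\CE\ge\PP(\mathcal A)\,\big(2L_0-\Theta-\varepsilon L\big)-o(L).
\end{equation}

\emph{Step 3: the chosen class passes the bottleneck in time.} For each $i$, follow the fair process $\Lambda(x_i/2)/\CZ$ up to $t_1$ and then switch to class $i$. The average $V$ of these $n$ processes has
\[
V_\infty=\frac{\Lambda(x_I/2)}{\Lambda(x_I)}\bigg|_{t_1}=\Lambda(x_I)^{-1/2}\,e^{s|x_I|^2/8}\Big|_{t_1}.
\]
Define $V'$ in the same way. Suppose that $I=I'$ and $\zeta=t_1$, but $\mathcal A$ fails. Then $\ell_I(t_1)\le h\le L$, so
\[
\log(V_\infty V'_\infty)\ge\tfrac14T_1L-\tfrac32L-o(L).
\]
By Lemma~\ref{lem:fair} and $\CE\le2L$, this has probability at most $\varepsilon$ if $T_1$ is large. Hence $\PP(\mathcal A)\ge p-\varepsilon-o(1)$.

Finally, $2L_0-\Theta$ equals $(1-\rho)L_0$ in case (a) and $\Pi L-o(L)$ in case (b). Since $\varepsilon$ is arbitrary, \eqref{eqn:lower} gives both lower bounds. The upper bound on $p$ in (c) follows from (a) and Lemma~\ref{lem:girsanov}. \qed

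\subsection{The Optimal Samplers}

We use Lemma~\ref{lem:build} with $\mu_0=\delta_0$. Under $P$ both modalities are driven by one Brownian motion $W$ in $\MR^d$, and under $Q_i$ this Brownian motion has a deterministic drift $g_i(\cdot)$. We need a form of soft covering \cite{wyner}. With inner products in $L^2$ of time,
\begin{equation}
\label{eqn:cover}
\|g_i\|^2\le2L+o(L),\quad \ip{g_i}{g_j}\le o(L)\ \ (i\ne j)\qquad\Longrightarrow\qquad\KL(Q\|P)=o(L).
\end{equation}
To prove this, let $K_j=dQ_j/dP$. Under $Q_i$ the variable $\log K_i$ is $\CN(\frac12\|g_i\|^2,\|g_i\|^2)$, and $K_j$ has mean $e^{\ip{g_i}{g_j}}$. Now
\[
\log\frac{dQ}{dP}\le\log\Big(1+\frac{K_i}n\Big)+\log\Big(1+\frac1n\sum_{j\ne i}K_j\Big).
\]
Both terms have mean $o(L)$ under $Q_i$, the second by Jensen's inequality.

\emph{Part (b).} The bracket in \eqref{eqn:price} is at most $1$ at $T=1$, and it exceeds $1$ at $T=0$ and for $T\ge6$. So the minimum is attained at a time $t_1$ with $0<T<6$. On $[0,t_1]$ take
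\[
dU=\sqrt{\dot s}\,dW,\qquad dU'=\sqrt{\dot s'}\,\Omega_0\,dW,\qquad g_i=\lambda\big(\sqrt{\dot s}\,x_i+\sqrt{\dot s'}\,\Omega_0^\intercal y_i\big),
\]
with $\lambda=(T+2\rho\CO)^{-1/2}$ evaluated at $t_1$. By \eqref{eqn:gram}, $\|g_i\|^2=2L+o(L)$ and \eqref{eqn:cover} applies. Moreover,
\[
\EV_{Q_i}\log(\Lambda_i\Lambda_i')=\frac{\|g_i\|^2}\lambda-TL+o(L)=\Big(2\sqrt{T+2\rho\CO}-T\Big)L+o(L).
\]
Lemma~\ref{lem:build} gives $\CE\le\Pi L+o(L)$. In the language of \cite{afc}, this sampler runs a single diffusion for a weighted common mode, feeds it to both modalities, and commits when that mode speciates.

\emph{Part (a).} Fix $\varepsilon>0$ and let $L_1=\min(L,L_0+\varepsilon L)$. Use equal clocks, index time by $s$, and take $U=W$ and $dU'=\Omega\,dW$. There are two phases:
\[
\begin{array}{lll}
\text{for a duration }(1+\rho)L_1/d:&\Omega=\Omega_0,&g_i=(x_i+\Omega_0^\intercal y_i)/(1+\rho),\\[2pt]
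\text{for a duration }2(L-L_1)/d:&\Omega=\Omega_1,&g_i=x_i .
\end{array}
\]
The orthogonal matrix $\Omega_1$ will be a function of the first phase. By \eqref{eqn:gram}, $\|g_i\|^2=2L+o(L)$ and \eqref{eqn:cover} applies. The first phase contributes $(1+\rho)L_1+o(L)$ to $\EV_{Q_i}\log(\Lambda_i\Lambda_i')$.

The second phase is present only if $L<\varepsilon^{-1}\log d$. In that case \eqref{eqn:rip} holds with $k=\lfloor d/\log^2d\rfloor$. List the $k$ classes with the largest first phase scores $\int\ip{g_j}{dW}$. By \eqref{eqn:rip} and polar decomposition, there is an orthogonal $\Omega_1$ with $|\Omega_1x_j-y_j|^2=o(d)$ for all listed $j$.

Under $Q_i$, the score of $i$ is $2L_1+o(L)$ in probability. Every other score is Gaussian with mean $o(L)$ and variance $2L_1+o(L)$. The expected number of them above $2L_1-o(L)$ is at most $ne^{-L_1+o(L)}=o(k)$. So $i$ is listed with probability $1-o(1)$, and the second phase contributes $2(L-L_1)+o(L)$. Lemma~\ref{lem:build} gives
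\[
\CE\le2L-(1+\rho)L_1-2(L-L_1)+o(L)=(1-\rho)L_1+o(L),
\]
and $\varepsilon$ is arbitrary.

\emph{Part (c).} Run the unguided sampler with equal clocks and $N'=\Omega_0N$ up to $s=s_1:=(1+\rho)L/d$, with $N$ independent of the pairs. In this paragraph probabilities include the randomness of the pairs. Given a typical $N$, the vectors $(\ip{x_i}N,\ip{y_i}{N'})$ are independent and Gaussian, with variances $(1+\rho+o(1))L$ and correlation $\rho+o(1)$. For small fixed $\varepsilon>0$, both coordinates exceed $(1+\rho-\varepsilon)L$ with probability
\[
\exp\Big(-\frac{(1+\rho-\varepsilon)^2}{(1+\rho)^2}\,L+o(L)\Big)\gg\frac1n .
\]
So the number of such classes tends to infinity in probability. Take a fixed number $k>32/\varepsilon^2$ of them. By \eqref{eqn:gram}, the sum of $\ip{x_i}{U-N}^2$ over these classes is at most $2d\,|U-N|^2\le4d^2s_1^2\le16L^2$. The same holds for the second modality. Hence one of these classes has both $\ip{x_i}U$ and $\ip{y_i}{U'}$ at least $(1+\rho-2\varepsilon)L$.

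The function $\CZ$ is the density of the law of $U$ with respect to Wiener measure. So $\EV\log\CZ=o(L)$ by \eqref{eqn:cover} with $g_i=x_i$, and $\EV(\log\CZ)_-\le1$. Thus $\log\CZ=o(L)$ in probability, and likewise $\log\CZ'$. With probability tending to one, therefore, some class has
\[
\min(w_i,w_i')\ge n^{-(1-\rho)/2-3\varepsilon}.
\]
For all but a vanishing fraction of data sets, this event has conditional probability at least $\frac12$. From this state on, the two processes are samplers for $\mu_{U,s}$ and $\mu'_{U',s'}$. Apply the rule \eqref{eqn:feedback} to $A=\{x_i\}$ and $B=\{y_i\}$. By \eqref{eqn:lockerr} and dominated convergence, a suitable choice of its parameters gives $p\ge\frac14n^{-(1-\rho)/2-3\varepsilon}$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The Exponential Regime}
\label{sec:exp}

We now let $L/d\to\alpha\in(0,\infty)$. (The parameter called $\alpha$ in \cite{afc} is half of ours.) The pairs are independent and uniformly distributed subject to $|x_i|^2=|y_i|^2=d$ and $\ip{x_i}{y_i}=\rho d$, where $\rho=\cos\theta$ and $\theta\in(0,\pi/2]$ is fixed.

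\begin{theorem}
\label{thm:exp}
Let $\alpha_c=\log\cot(\theta/2)$ and
\begin{equation}
\psi(\alpha,\theta)=\begin{cases}\log\big(\cos^2\frac\theta2+e^{2\alpha}\sin^2\frac\theta2\big),&\alpha\le\alpha_c,\\[3pt] \alpha+\log\sin\theta,&\alpha\ge\alpha_c .\end{cases}
\end{equation}
With probability tending to one, every coupled sampler has $\CE\ge p\,\psi d-o(d)$, and some exact sampler with $s=s'$ has $\CE\le\psi d+o(d)$. Every unguided sampler has $p\le e^{-\psi d/2+o(d)}$.
\end{theorem}

For small $\alpha$ we recover $\psi\approx(1-\cos\theta)\alpha$. Beyond $\alpha_c$, the saving $\alpha-\psi$ stays at $-\log\sin\theta$, the mutual information of two Gaussians with correlation $\cos\theta$. Coupling then supplies all of the population dependence, and every further nat needed to identify the pair must come from guidance.

To prove the theorem, let $\chi(D)=D^2-(D-1+\rho)_+^2$. This function increases strictly from $0$ to $1-\rho^2$ on $[0,1]$. Define $D\in(0,1)$ by
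\begin{equation}
\label{eqn:D}
\chi(D)=(1-\rho^2)\,e^{-2\alpha}.
\end{equation}
Solving on each side of $D=1-\rho$ gives $\psi=2\alpha+\log D>0$. Equation \eqref{eqn:D} is the rate distortion relation of a bivariate Gaussian source with equal distortions \cite{xl}. We write $S=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$.

\begin{proof}[Proof of the lower bound]
Fix $D_1\in(e^{-2\alpha},D)$ and put $k=nD_1^{d/2}$. We show that $\nu(k)=O(d^2)$. Take balls with $n_A,n_B\ge1$ and $n_An_B\le k^2$. On the sphere, $A$ is a cap $\{\ip xe\ge r\sqrt d\}$ with $|e|=1$. Put $\xi=1-r_+^2$, and define $e',\xi'$ similarly from $B$. The cap has measure at least $c\,d^{-1/2}\xi^{d/2}$. So \eqref{eqn:VC} gives $(\xi\xi')^{d/2}\le d^{O(1)}k^2/n^2$, that is, $\sqrt{\xi\xi'}\le D_1+o(1)$.

Project a random pair $(x,y)$ onto the orthogonal complement of a plane containing $e$ and $e'$. Let $d\cdot E$ be the Gram matrix of the projections. If $(x,y)\in A\times B$, then $E_{11}\le\xi$ and $E_{22}\le\xi'$. Since $S-E$ is positive semidefinite,
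\[
\rho-E_{12}\le\sqrt{(1-E_{11})(1-E_{22})}\le1-\sqrt{E_{11}E_{22}} .
\]
Hence $\det E\le\chi(\sqrt{E_{11}E_{22}})\le\chi(D_1)+o(1)$.

By Gram--Schmidt orthogonalization, $\det E/\det S$ is a product of independent $\mathrm{Beta}(\frac{d-2}2,1)$ and $\mathrm{Beta}(\frac{d-3}2,1)$ variables. Its moment of order $-\frac{d-4}2$ is at most $d^2$. Markov's inequality and \eqref{eqn:D} give
\[
\pi(A\times B)\le d^2\Big(\frac{\chi(D_1)+o(1)}{1-\rho^2}\Big)^{(d-4)/2}=o(1/n).
\]
So $\nu(k)=O(d^2)$ by \eqref{eqn:VC}. Two independent points of the sphere are within a fixed acute angle $\varphi$ with probability $(\sin\varphi)^{d+o(d)}$, so a union bound gives $\kappa=O(1)$ with high probability. Theorem~\ref{thm:neck} now yields $\CE\ge p\,(2\alpha+\log D_1)\,d-o(d)$, together with the corresponding bound for unguided samplers. Let $D_1\uparrow D$.
\end{proof}

\begin{proof}[Proof of the upper bound]
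Let $E$ now be the matrix with diagonal entries $D$ and off diagonal entries $(D-1+\rho)_+$. It is positive definite, with $\det E=e^{-2\alpha}\det S$. We use Lemma~\ref{lem:build} with $\mu_0=\CN(0,I_d)$. Under $P$ the clocks are equal, they run to $s=1/D-1$, and the noises have the constant correlation
\[
c=\frac{\rho-E_{12}}{1-D}\in[0,1].
\]
Note that $c=1$ exactly when $\alpha\le\alpha_c$. At the final time, $\hat z=D\,(U,U')$ is centered Gaussian with covariance $(S-E)\otimes I_d$.

Add independent $\CN(0,E\otimes I_d)$ noise to $\hat z$ to obtain $z^G\sim\CN(0,S\otimes I_d)$. Let $Q_z$ be the law of the path given $z^G=z$, and put $Q_i=Q_{z_i}$. Then
\[
K_z:=\frac{dQ_z}{dP}=\frac{\CN(z;\hat z,E\otimes I_d)}{\CN(z;0,S\otimes I_d)},\qquad \Lambda_i=\frac{\CN(x_i;DU,DI_d)}{\CN(x_i;0,I_d)} .
\]
Under $Q_{z_i}$, the means of $\log K_{z_i}$, $\log\Lambda_i$ and $\log\Lambda_i'$ are affine functions of the Gram matrix of $(x_i,y_i)$. That matrix is $dS$, which is also its mean for $z^G$. So these means equal their Gaussian averages:
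\[
\EV_{Q_i}\log K_{z_i}=\alpha d,\qquad \EV_{Q_i}\log(\Lambda_i\Lambda_i')=-d\log D .
\]
Also $\log K_{z_i}$ has variance $O(d)$, being a quadratic function of a Gaussian vector with bounded coefficients and a mean of norm $O(\sqrt d)$. By Lemma~\ref{lem:build}, it remains to show that $\KL(Q\|P)=o(d)$.

Let $\bar Q=\bar KP$ be the average of $Q_z$ over $z\sim\pi$, and note that $P$ is the average of $Q_{z^G}$. Polar decomposition of a $d\times2$ Gaussian matrix couples $z\sim\pi$ to $z^G$ with $\EV|z-z^G|^2=O(1)$. The $Q_z$ form a Gaussian exponential family with $\KL(Q_z\|Q_{\tilde z})\le C|z-\tilde z|^2$. By convexity, $\KL(\bar Q\|P)=O(1)$. Now average over the pairs, with the path drawn from $Q_{z_1}$, and apply Jensen's inequality to $z_2,\dots,z_n$:
\[
\EV\,\KL(Q\|P)\le\EV\log\Big(\frac{K_{z_1}}n+\bar K\Big)\le\log2+\EV(\log K_{z_1}-L)_++\KL(\bar Q\|P)+1=o(d).
\]
Markov's inequality finishes the proof.
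\end{proof}

\section{Discussion and Future Directions}

We have separated the two ways in which a stochastic diffusion sampler aligns its modalities, and we have computed how far one can stand in for the other. For a binary attribute the only obstacle is timing, and feedback removes it. For many classes there is also a geometric obstacle, since the two modalities narrow down their candidates through different neighborhoods. For Gaussian pairs whose number is superpolynomial and subexponential in $d$, both obstacles appear in \eqref{eqn:law}. In that model, schedule design can do no better than close the gap, and any further saving has to come from encoders that make the modalities more nearly isometric.

The results have clear limits. The sharp formulas concern randomly placed classes, and for other point sets we have only the lower bound of \secref{sec:bottleneck}. The optimal samplers use the positions of all the classes, and we make no claim about learning them. The energy measures the size of the cross modal drift, which need not reflect the cost of computing it. Deterministic samplers fall outside the framework, because all of their randomness is fixed at the start.

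Several questions remain open. One is the price of a general fixed schedule in the exponential regime. Another is the effect of anisotropic noise within each modality, where we expect canonical correlations to replace the Procrustes similarity. Finally, hierarchical data should present one bottleneck per level, and it would be interesting to know when their prices add.

\appendix

\section{Derivation Of The Energy Bounds}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:girsanov}]
This is F\"ollmer's entropy bound \cite{follmer}. The covariation of $N$ with the density process of $Q$ is absolutely continuous with respect to $ds$. So by Girsanov's theorem there is a $u$ such that $N-\int u\,ds$ is a $Q$-local martingale with the same quadratic variation. Let $v=u\,\mathbf 1\{|u|\le k,\ t\le k\}$ and $F=\int\ip v{dN}-\frac12\int|v|^2ds$. Then $\EV_Pe^F\le1$, and the entropy inequality gives
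\[
\tfrac12\,\EV_Q\int|v|^2ds=\EV_QF\le\KL(Q\|P).
\]
Let $k\to\infty$ and add the same bound for $u'$. If $\Gamma=0$, then $\EV_Pe^{F+F'}\le1$, and both terms are bounded at once. Conditioning on an event of probability $p$ has relative entropy $\log(1/p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
With $\tilde H=H/(1+V)$,
\[
d\log(1+V)=\ip{\tilde H}{dN}+\big(\ip{\tilde H}u-\tfrac12|\tilde H|^2\big)\,ds ,
\]
and the drift is at most $\frac12|u|^2ds$. Since $\log(1+V)\ge0$, localization and Fatou's lemma give $\EV\log(1+V_\infty)\le\log2+\frac12\EV\int|u|^2ds$. Add the bound for $V'$. The sum $\log(1+V_\infty)+\log(1+V'_\infty)$ is nonnegative, and it is at least $K$ on the event in question.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neck}]
Let $\tau_i$ be the first time at which $\ell_i=h$, and let $\mathcal M$ be the number of classes with $\tau_i<\zeta$. Consider
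\[
\sum_i\big(\ell_i(t\wedge\tau_i\wedge\zeta)-h+1\big)_+^3 .
\]
This process starts at $0$, because $\ell_i(0)=-2L$. Only active classes move it, and the first two derivatives of the cube are at most $3$ and $6$ on $[0,1]$. So its drift is at most $6b\,dA$. Localization and Fatou's lemma give $\EV\mathcal M\le6b\bar A$. With $M=\lceil6b\bar AL\rceil\le7b\bar AL$, we get $\PP(\mathcal M>M)\le1/L$.

Open $M$ accounts, each following $R$. Order the times $\tau_i<\zeta$, breaking ties by index. At the $j$-th of these times, $j\le M$, switch the $j$-th account to the corresponding class. Stop every unused account at $\zeta$. Let $V$ be the average of the accounts, and define $V'$ from $R'$ in the same way. These processes are fair. They converge, because by the preceding proof $\log(1+V)-\frac12\int|u|^2ds$ is a local supermartingale with an integrable lower bound.

If $I=I'$, $\tau_I<\zeta$ and $\mathcal M\le M$, then one account of each gambler holds class $I$, so
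\[
V_\infty V'_\infty\ge\frac1{M^2}\,\frac{RR'}{w_Iw_I'}\bigg|_{\tau_I}=\frac{e^{-h}}{M^2}.
\]
Put $K=-h-2\log M\le2L$. If $K\le0$ there is nothing to prove. Otherwise Lemma~\ref{lem:fair} gives
\[
\CE\ge\big(\PP(I=I',\tau_I<\zeta)-1/L\big)K-\log4\ge\PP(I=I',\tau_I<\zeta)\,K-4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
Draw $I$ uniformly and the path up to $t_1$ from $Q_I$. Add $I$ to the filtration only at time $t_1$. Afterwards continue with $dU=x_I\,ds+dN$ and $dU'=y_I\,ds'+dN'$, using fresh noise. The outputs are $x_I$ and $y_I$, so the sampler is exact.

Before $t_1$ the path has law $Q$. Let $m_0$ be the drift of the reference sampler. By the proof of Lemma~\ref{lem:girsanov}, $dU=(m_0+v)\,ds+dN$ with $\frac12\EV\int|v|^2ds\le\KL(Q\|P)$. Relative to the data, the guidance is $u=m_0+v-m$. For $\bar\Lambda=\frac1n\sum_i\Lambda_i$, It\^o's formula gives
\[
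d\log\bar\Lambda=\ip{m-m_0}{dN}+\tfrac12\big(|v|^2-|u|^2\big)\,ds .
\]
The first term is a martingale, since $m-m_0$ grows at most linearly in $U$ and $v$ has finite energy. So the energy of the first modality before $t_1$ is at most $\KL(Q\|P)-\EV\log\bar\Lambda(t_1)$.

After $t_1$ we have $u=x_I-m$, and \eqref{eqn:ratio} gives $d\log w_I=\ip u{dN}+\frac12|u|^2ds$. Since $\log w_I\le0$, the energy after $t_1$ is at most
\[
-\EV\log w_I(t_1)=L+\EV\log\bar\Lambda(t_1)-\EV\log\Lambda_I(t_1).
\]
The terms in $\bar\Lambda$ cancel. Adding the second modality proves the lemma.
\end{proof}

\end{document}
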